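# AN AIRY CONSTANT FOR THE MAXIMAL DEVIATION OF DENSITY ESTIMATES

Claude

*Autonomous unpublished manuscript*

*The limit law for the maximal deviation of a kernel density estimate has one centering for a smooth weight function and another for a weight function with a jump. The transition between them is governed by the Pickands constant of the variogram $a|t|+ct^2$, which is evaluated here as a single integral of the Airy function. This gives a limit theorem, uniform in the size of the jump, for $C^1$-compact families of weight functions on a $k$-cube (under an orthogonality condition if $k>1$). The same integral shows that the constant for a simplex window of unit volume is asymptotic to $2^{1/2}(e/2)^k$ as $k\to\infty$.*

*Subject classifications.* Primary 60G70; Secondary 60G15, 62G07.

*Key words and phrases.* Density estimates, maximal deviation, Pickands constant, Airy function.

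**1. Introduction.** Suppose that an independent sample $X_1,\dots,X_n$ is drawn from a density $f$ on $R^k$. A weight function $w$ and a bandwidth $b=n^{-\delta}$ give the estimate

$$f_n(x)=\frac1{nb^k}\sum_{i=1}^n w\Big(\frac{x-X_i}{b}\Big).\tag{1}$$

With $\lambda=\int w^2$, its normalized maximal deviation is

$$M_n=\sup_{x\in[0,1]^k}\Big(\frac{nb^k}{\lambda f(x)}\Big)^{1/2}|f_n(x)-Ef_n(x)|.\tag{2}$$

Put $l_n=(2k\delta\log n)^{1/2}$. Under regularity conditions, Bickel and Rosenblatt [3] and Rosenblatt [19] found constants $d_n$ such that

$$P[l_n(M_n-d_n)<x]\to e^{-2e^{-x}}.\tag{3}$$

For $k=1$ and $w$ smooth on its support $[-1,1]$, let $K_1=\{w(1)^2+w(-1)^2\}/2\lambda$ and $K_2=\int_{-1}^1(w')^2/2\lambda$. Their centering is $d_n'$ if $K_1>0$ and $d_n''$ if $K_1=0$, where

$$d_n'=l_n+\frac1{l_n}\log\frac{K_1l_n}{(2\pi)^{1/2}},\qquad d_n''=l_n+\frac1{l_n}\log\frac{(K_2/2)^{1/2}}{\pi}.\tag{4}$$

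As the jump shrinks to zero the estimate hardly changes, yet $d_n'\to-\infty$. What is the law between the two cases? We shall show that it is described exactly by

$$\Lambda(\tau)=\frac{e^{\tau^3/12}}{2\pi}\int_{-\infty}^{\infty}\frac{e^{-i\tau y}}{\operatorname{Ai}(iy)^2}\,dy,\tag{5}$$

taken at $\tau^3=K_1^2l_n^2/K_2$. The same function also gives, in high dimension, the constant obtained when the cubical window mentioned at the end of [19] is replaced by a simplex.

Call $g$ a variogram if there is a continuous Gaussian field $Z_g$ with mean $-g(x)$ and covariance $g(x)+g(y)-g(x-y)$. For a function $G\ge0$ set

$$\Psi_g(G)=E\sup_xG(x)e^{Z_g(x)},\qquad H(g)=\lim_{T\to\infty}T^{-k}\Psi_g([0,T]^k),\tag{6}$$

sets being identified with their indicators. On the line we write $\Psi_a$ for $\Psi_{a|t|}$ and $H(a,c)$ for $H(a|t|+ct^2)$.

For homogeneous $g$, the number $H(g)$ is the constant of Pickands [16] and of Bickel and Rosenblatt [2]. Nonhomogeneous variograms were considered by Dębicki [7]. The two evaluations recorded in [19] are built from $H(a,0)=a$ and $H(0,c)=(c/\pi)^{1/2}$. Other such constants are usually bounded or simulated (see [4], [9]), and I know of no earlier evaluation of $H(a,c)$ with $ac>0$.

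The connection between parabolic drift and Airy functions is due to Daniels and Skyrme [6] and Groeneboom [12]; see also [13], [14]. Formula (17) below is Groeneboom's, and (19) is a weighted version of his product formula for the location of the maximum. The integral in (5), with the opposite sign of $\tau$, occurs in the work of Frachebourg and Martin [11] on Burgers' equation.

Three known results will be used. Throughout, $C$ and $\kappa$ denote positive constants, $B$ is a two-sided standard Brownian motion, and $\bar\Phi$ is the normal tail function. The first result is from Komlós, Major and Tusnády [15].

**THEOREM A.** *A uniform sample of size $n$ on $[0,1]$, with distribution function $F_n$, and a Brownian bridge $B_n$ can be constructed together so that $\sup_x|n(F_n(x)-x)-n^{1/2}B_n(x)|=O_p(\log n)$.*

The second is Pickands' lemma in a uniform form (see [8], [16]).

**THEOREM B.** *Let $\eta$ be a continuous centered Gaussian field of variance one on a cube $S$, with*

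$$u^2E(\eta(x)-\eta(y))^2\le C_0|x-y|.\tag{7}$$

*Then $P[\max_S\eta>u]\le C\bar\Phi(u)$ for $u\ge u_0$, where $C$ and $u_0$ depend only on $C_0$ and the side and dimension of $S$. If $u\to\infty$ and $\eta$ varies so that the left side of* (7) *tends to $2g(x-y)$, then $P[\max_S\eta>u]/\bar\Phi(u)\to\Psi_g(S)$.*

To see this form, take $0\in S$, and put $\rho(x)=E\eta(x)\eta(0)$ and $\chi=u(\eta-\rho\,\eta(0))$. Conditioning on $\eta(0)=u-y/u$ writes the probability as

$$\frac{e^{-u^2/2}}{(2\pi)^{1/2}u}\int e^{y-y^2/2u^2}P[\max_S\{\chi-u^2(1-\rho)-\rho y\}>0]\,dy.$$

By (7), the fields $\chi$ are tight and their maxima have uniformly Gaussian tails. Since $\rho\ge\frac12$ for large $u$, the integrand has a fixed integrable majorant. Under the additional hypothesis, $\chi-u^2(1-\rho)$ converges in law to $Z_g$.

The third result is the moving maximum representation of Engelke, Kabluchko and Schlather [10], with the description of $R$ given by Rogers and Pitman [18].

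**THEOREM C.** *Let $R(t)=|2^{1/2}\mathbf B(t)+t\mathbf e|$, where $\mathbf B$ is a two-sided standard Brownian motion in $R^3$ and $\mathbf e$ is a unit vector. For $t\ge0$, $R$ is the process $2^{1/2}B(t)+t$ conditioned to stay positive. For piecewise continuous $G\ge0$,*

$$\Psi_1(G)=\int E\sup_tG(t)e^{-R(t-y)}\,dy.\tag{8}$$

Two elementary facts are also needed. After a change of measure by $e^{Z_g(t)}$, the field $Z_g-Z_g(t)$ has the law of $Z_g(\cdot-t)$. Hence, for any nonnegative functional $F$ that is homogeneous of degree one,

$$EF(e^{Z_g})=EF(e^{Z_g(\cdot-t)}).\tag{9}$$

In particular $\Psi_g$ is translation invariant.

Next, let $\Xi\ge0$ be a random field with $\sum_{i\in Z^k}E\sup_{i+[0,1]^k}\Xi<\infty$. For any parallelepiped $S$,

$$|TS|^{-1}\int E\sup_{TS-y}\Xi\,dy\to E\sup\Xi\qquad(T\to\infty).\tag{10}$$

This is clear if $\Xi$ vanishes outside a fixed bounded set. The remaining part of $\Xi$ contributes at most a constant times a tail of the series.

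**THEOREM 1.** *For $a\ge0$ and $c>0$,*

$$H(a,c)=(c/\pi)^{1/2}\Lambda(\tau),\qquad \Psi_a(e^{-ct^2})=\Lambda(\tau),\qquad\tau=(a^2/c)^{1/3}.\tag{11}$$

*Further, $\Lambda(\tau)>\max\{1,(\pi\tau^3)^{1/2}\}$ for $\tau>0$, and*

$$\Lambda(\tau)=1+m_0\tau+O(\tau^2)\quad(\tau\to0),\qquad\Lambda(\tau)\sim(\pi\tau^3)^{1/2}\quad(\tau\to\infty),\tag{12}$$

*where $m_0=E\max_t\{2^{1/2}B(t)-t^2\}$.*

The numerical value $m_0=1.2551\ldots$ follows from [14] by scaling.

For the proof let $a>0$. The case $a=0$ will follow once we see that $\Lambda(0)=1$. The process with variogram $g=a|t|+ct^2$ is $Z_{a|t|}(t)+2cYt-ct^2$, where $Y$ is independent of $Z_{a|t|}$ and has density $(c/\pi)^{1/2}e^{-cy^2}$. Completing the square and using (9) gives

$$\Psi_g([0,T])=(c/\pi)^{1/2}\int E\sup_{t\in[0,T]-y}e^{Z_{a|t|}(t)-ct^2}\,dy.$$

By (10), $H(a,c)=(c/\pi)^{1/2}\Psi_a(e^{-ct^2})$. The last factor depends only on $a^2/c$, so we may replace $(a,c)$ in it by $(\tau^2,\tau)$:

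$$\Psi_a(e^{-ct^2})=Ee^{\tau M},\qquad M=\max_t\zeta(t),\qquad\zeta(t)=2^{1/2}B(t)-\tau|t|-t^2.\tag{13}$$

For real $s$ and $x\ge0$ let

$$Q(s,x)=P[2^{1/2}B(t)-2st-t^2\le x\text{ for all }t\ge0].$$

This is the survival probability of a diffusion killed at zero. It is therefore smooth up to the boundary and satisfies

$$Q_s+Q_{xx}+2sQ_x=0,\qquad Q(s,0)=0.\tag{14}$$

Comparison with linear drifts shows that $1-Q$ decreases faster than any exponential as $x\to\infty$, locally uniformly in $s$. Interior parabolic estimates give the same for the derivatives of $Q$. This justifies the differentiations and integrations by parts below.

Put $V=e^{sx-s^3/3}Q$ and $p(s)=e^{-s^3/3}Q_x(s,0)\ge0$. Then

$$V_s+V_{xx}=xV,\qquad V(s,0)=0,\qquad V_x(s,0)=p(s).\tag{15}$$

Fix $z>0$ and let $J(s)=e^{zs}\int_0^\infty V(s,x)\operatorname{Ai}(z+x)\,dx$. Airy's equation and (15) give

$$J'(s)=\operatorname{Ai}(z)e^{zs}p(s).\tag{16}$$

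For $s\le0$ the maximum principle gives $V\le1$, so $J(-\infty)=0$. For $s>0$ we have $\int e^{sy}\operatorname{Ai}(y)\,dy=e^{s^3/3}$. The range $y\le z+1$ is negligible in this integral as $s\to\infty$, and $1-e^{-2s}\le Q(s,x)\le1$ for $x\ge1$. Thus $J(\infty)=1$, and

$$\int_{-\infty}^\infty e^{zs}p(s)\,ds=\frac1{\operatorname{Ai}(z)}.\tag{17}$$

Letting $z\downarrow0$ shows that $p$ is integrable, and (17) extends to $\operatorname{Re}z\ge0$. Since $1/\operatorname{Ai}(iy)$ decreases faster than exponentially, Fourier inversion yields

$$\Lambda(\tau)=e^{\tau^3/12}(p*p)(\tau).\tag{18}$$

We now decompose (13) according to the location of the maximum. Let

$$\Gamma(t)=E\big[e^{\tau M};\ \max_{[t,\infty)}\zeta>\max_{(-\infty,t]}\zeta\big],$$

so that $\Gamma(-\infty)=Ee^{\tau M}$ and $\Gamma(\infty)=0$. Move the origin to $t$ by (9). The two one-sided maxima, measured from the value at the new origin, are then independent. Their distribution functions are $q=Q(\tau/2+t,\cdot)$ and $\tilde q=Q(\tau/2-t,\cdot)$. With $\omega=e^{\tau x-\tau t^2}$ this gives

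$$\Gamma(t)=\int_0^\infty\omega\,q_x\tilde q\,dx.$$

By (14), $q_t=-q_{xx}-(\tau+2t)q_x$ and $\tilde q_t=\tilde q_{xx}+(\tau-2t)\tilde q_x$. Substitution shows that

$$\partial_t(\omega q_x\tilde q)=\partial_x\{\omega(q_x\tilde q_x-q_{xx}\tilde q-2tq_x\tilde q)\}.$$

Since $\tilde q$ vanishes at $x=0$, it follows that

$$-\Gamma'(t)=e^{-\tau t^2}Q_x(\tau/2+t,0)\,Q_x(\tau/2-t,0).\tag{19}$$

Now $\frac13(\tau/2+t)^3+\frac13(\tau/2-t)^3=\tau^3/12+\tau t^2$. The Gaussian factor in (19) therefore cancels exactly, leaving $e^{\tau^3/12}p(\tau/2+t)p(\tau/2-t)$. Integration in $t$ and (18) prove (11).

Since $M>0$ almost surely, $\Lambda(\tau)>1$. Dominated convergence in (13) gives $(\Lambda(\tau)-1)/\tau\to m_0$. As $\Lambda$ is entire, the first part of (12) follows.

Finally take $G(t)=e^{-t^2/\tau^3}$, so that $\Lambda(\tau)=\Psi_1(G)$. The supremum in (8) is at least $G(y)$, and for $y\ne0$ it is larger with positive probability. Hence $\Lambda(\tau)>\int G=(\pi\tau^3)^{1/2}$. Cutting the line into intervals of length $T$ gives

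$$\Lambda(\tau)\le\Psi_1([0,T])\Big(2+T^{-1}\int G\Big).$$

Let $\tau\to\infty$ and then $T\to\infty$, using $H(1,0)=1$. This completes the proof of Theorem 1.

In particular, $H(a,c)$ is continuous and positive on the closed quadrant with the origin removed, and $H(\sigma a,\sigma^2c)=\sigma H(a,c)$.

We return to the density estimates. Let $D=[-1,1]^k$. The following conditions are imposed on $f$ and on a family $\mathcal W$ of weight functions.

**C₁.** The density $f$ is positive and Lipschitz in a neighborhood of $[0,1]^k$.

**C₂.** Each $w\in\mathcal W$ vanishes outside $D$ and has integral one. The restrictions to $D$ form a compact subset of $C^1(D)$.

**C₃.** For $w\in\mathcal W$ and $i\ne j$, $\int_D\partial_iw\,\partial_jw=0$.

Condition C₃ is empty if $k=1$, and it holds whenever $w$ is even in each coordinate. Let $D_j$ be the pair of faces $x_j=\pm1$ of $D$, and put

$$K_{1j}=\frac1{2\lambda}\int_{D_j}w^2,\quad K_{2j}=\frac1{2\lambda}\int_D(\partial_jw)^2,\quad g_w(x)=\sum_j(K_{1j}|x_j|+K_{2j}x_j^2).\tag{20}$$

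By compactness, $\kappa\le K_{1j}+K_{2j}\le C$. In the derivation that follows, $0<\delta<1/k$ and $w=w_n$ is an arbitrary sequence in $\mathcal W$.

The first step is a Gaussian approximation. Such approximations are known in this range of bandwidths [5], [17], but a direct argument makes the uniformity in $w$ evident. Write $T=1/b$, $N=nb^k$, $\varepsilon=(\log n)^{-3}$, $w_t=w(t-\cdot)$ and

$$\nu(h)=N^{-1/2}\sum_i\{h(X_i/b)-Eh(X_i/b)\}.$$

Consider any family of $n^{O(1)}$ functions on $[-3,T+3]^k$ with $|h|\le C$ and $\int h^2\le C\varepsilon$. Bernstein's inequality gives

$$\max_h|\nu(h)|=O_p\big((\varepsilon\log n)^{1/2}+N^{-1/2}\log n\big)=O_p(1/\log n).\tag{21}$$

The same bound holds for the integrals $\int h\,dW$ against white noise $W$.

Let $t'$ be the point nearest to $t$ in a grid of mesh $1/n$ in $[0,T]^k$. Then $|w_t-w_{t'}|\le e_{t'}$ for a function $e_{t'}\le C$ that depends only on $t'$ and has integral $O(1/n)$. Thus

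$$|\nu(w_t-w_{t'})|\le|\nu(e_{t'})|+CN^{1/2}/n,$$

and (21) allows us to restrict $t$ to the grid. The same restriction is allowed for $\int w_t\,dW$, whose increments have variance at most $C|t-t'|$.

Next divide space into cells $I_i$ of side $\varepsilon$, and let $\bar w_t$ be the step function formed by the cell averages of $w_t$. Since $\int(w_t-\bar w_t)^2\le C\varepsilon$, (21) allows us to replace $w_t$ by $\bar w_t$ in both processes.

Let $p_i=P[X_1/b\in I_i]$ for the cells meeting $[-2,T+2]^k$. The cell counts $N_i$ are distributed like the counts of a uniform sample in consecutive intervals of lengths $p_i$. Theorem A therefore gives a construction with

$$\max_i|N_i-np_i-n^{1/2}(p_i^{1/2}\xi_i-p_i\xi)|=O_p(\log n),$$

where the $\xi_i$ are independent standard normal variables and $\xi$ is standard normal. Complete the counts to a sample, and the $\xi_i$ to a white noise with $W(I_i)=\varepsilon^{k/2}\xi_i$.

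The function $\bar w_t$ involves $O(\varepsilon^{-k})$ cells, and for these $np_i=Nf(bt)\varepsilon^k(1+O(b))$. So, uniformly in $t$,

$$f(bt)^{-1/2}\nu(\bar w_t)-\int\bar w_t\,dW=O_p\big(\varepsilon^{-k}\{N^{-1/2}\log n+b(\log n)^{1/2}+b^{k/2}\}\big).$$

It follows that

$$M_n=\max_{[0,T]^k}|U|+o_p(1/l_n),\qquad U(t)=\lambda^{-1/2}\int w_t\,dW.\tag{22}$$

The second step concerns the covariance $r$ of $U$. We have

$$2\lambda(1-r(x))=\int_{D\cap(D-x)}(w(y+x)-w(y))^2dy+\int_{D\setminus(D-x)}w^2+\int_{D\setminus(D+x)}w^2.$$

By C₂ and C₃ the first term is $2\lambda\sum K_{2j}x_j^2+o(|x|^2)$, uniformly in $w$. The other two domains are unions of slabs of thickness $|x_j|$ along the faces. The two slabs along $D_j$ contribute

$$2\lambda K_{1j}|x_j|+O(K_{1j}^{1/2}x_j^2+|x_j|^3).$$

The error here is $O(|x|^{1/2}g_w(x))$, because $g_w(x)\ge\kappa(K_{1j}|x_j|+|x|^2)$ for $|x|\le1$.

It remains to account for the overlaps of the slabs. The uniform Lipschitz bound implies that $\max_{D_j}w^2\le\eta+C_\eta K_{1j}$ for every $\eta>0$. The overlap of a $j$th slab with another slab thus contributes at most $C|x||x_j|(\eta+C_\eta K_{1j}+|x|^2)$. Since $\eta$ is arbitrary,

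$$1-r(x)=g_w(x)(1+o(1))\quad\text{as }x\to0,\text{ uniformly in }w.\tag{23}$$

Also $|r|$ is uniformly less than one outside any neighborhood of zero. This follows from compactness, since a nonzero function of bounded support cannot equal plus or minus one of its proper translates.

The third step is to show that, for a fixed cube $S$ and any $u=u_n\to\infty$,

$$P[\max_S|U|>u]\sim2|S|\,u^k\prod_jH(K_{1j}u,K_{2j})\,\bar\Phi(u).\tag{24}$$

Define $h_j>0$ by $u^2(K_{1j}h_j+K_{2j}h_j^2)=1$, so that $h_j\to0$. Passing to a subsequence, assume that $u^2K_{1j}h_j\to\alpha_j$. Measure the $j$th coordinate in units of $h_j$. In these units $u^2(1-r)$ tends to

$$g^*(x)=\sum_j\{\alpha_j|x_j|+(1-\alpha_j)x_j^2\},$$

and (7) holds on bounded sets. By Theorem B, the probability that $U$ exceeds $u$ in a cube of side $L$ is asymptotic to $\Psi_{g^*}([0,L]^k)\bar\Phi(u)$. Independence of the coordinate processes, together with the scaling and continuity of $H(a,c)$, gives

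$$H(g^*)\Big/\prod_jh_j\sim u^k\prod_jH(K_{1j}u,K_{2j}).$$

Covering $S$ by such cubes and letting $L\to\infty$ proves the upper bound in (24).

For the lower bound, separate the cubes by gaps of width $L^{1/2}$ and use Bonferroni's inequality. Fix $\varepsilon_0$ such that, in the original units, $r\ge0$ and $\frac12g_w\le1-r\le2g_w$ for $|x|\le\varepsilon_0$.

Take two rescaled unit cubes that differ by a large vector $z$ and whose points are all within original distance $\varepsilon_0$. For $x$ in one and $y$ in the other, $u^2(1-r(x-y))\ge\kappa|z|$. If $U$ exceeds $u$ in both cubes, the standardized version of $U(x)+U(y)$ exceeds $u'=(u^2+\kappa|z|/2)^{1/2}$, and $u'\le2u$. Theorem B on the product of the cubes bounds this probability by

$$C\bar\Phi(u')\le C\bar\Phi(u)e^{-\kappa|z|/4}.$$

For each large cube, such pairs contribute at most $CL^k\bar\Phi(u)\sum_{|z|\ge L^{1/2}}e^{-\kappa|z|/4}$. This is negligible as $L\to\infty$.

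The remaining double events are of two kinds: exceedances at original distance at least $\varepsilon_0/2$, and exceedances of opposite signs. In either case one of the fields $U(x)\pm U(y)$ exceeds $2u$ in absolute value on a set where its variance is at most $4-\kappa$. Since $E\max_SU$ is bounded, Gaussian concentration makes their total probability $o(\bar\Phi(u))$. This proves (24).

Finally set

$$d_n(w)=l_n+\frac1{l_n}\log\Big\{(2\pi)^{-1/2}\,l_n^{\,k-1}\prod_{j=1}^kH(K_{1j}l_n,K_{2j})\Big\}.\tag{25}$$

For $u=d_n(w)+x/l_n$ we have $u-l_n=O(l_n^{-1}\log l_n)$, and the right side of (24) is asymptotic to $2|S|T^{-k}e^{-x}$.

In the original units, fill $[0,T]^k$ with cubes of side $L$ separated by corridors of width two. The field $U$ is independent on different cubes. The probability that $|U|\le u$ on all of them therefore tends to $\exp\{-2e^{-x}(L/(L+2))^k\}$. The rest is covered by $O(T^k/L)$ unit cubes and contributes probability $O(1/L)$. Let $L\to\infty$ and use (22). As the sequence $w_n$ was arbitrary, we have the following result.

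**THEOREM 2.** *Assume* C₁–C₃ *and let $b=n^{-\delta}$ with $0<\delta<1/k$. With $d_n(w)$ given by* (25), *$H(a,c)$ given by* (11), *and $H(a,0)=a$,*

$$\sup_{w\in\mathcal W}\ \sup_x\ \big|P[l_n(M_n-d_n(w))<x]-e^{-2e^{-x}}\big|\to0.\tag{26}$$

For a fixed $w$ with $k=1$, (25) is asymptotically equivalent to the appropriate formula in (4). The uniformity in (26) determines exactly when each of those formulas may be used.

**COROLLARY 1.** *In Theorem 2 let $k=1$, and take $w_n\in\mathcal W$ with $K_1,K_2>0$. Put $\tau_n=(K_1^2l_n^2/K_2)^{1/3}$. Then* (3) *holds with $d_n'$ if and only if $\tau_n\to\infty$, and with $d_n''$ if and only if $\tau_n\to0$. If $\tau_n\to\tau\in(0,\infty)$, the bands for $Ef_n$ of nominal level $\beta\in(0,1)$ based on $d_n'$ and $d_n''$ have limiting coverage*

$$\beta^{\Lambda(\tau)/(\pi\tau^3)^{1/2}}\quad\text{and}\quad\beta^{\Lambda(\tau)}\tag{27}$$

*respectively. Both are less than $\beta$.*

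Indeed, $l_n(d_n-d_n')=\log\{\Lambda(\tau_n)/(\pi\tau_n^3)^{1/2}\}$ and $l_n(d_n-d_n'')=\log\Lambda(\tau_n)$, so Theorem 1 applies.

For example, let $w$ be proportional to $1-t^2+\epsilon$ on $[-1,1]$, with $0\le\epsilon\le1$. The transition occurs when $\epsilon$ is of order $(\log n)^{-1/4}$. Even for $\epsilon=1$, where the jump is half the height of $w$, one has $\tau_n\approx1.06$ at $b=10^{-2}$ and $\tau_n\approx1.53$ at $b=10^{-6}$. Thus realistic bandwidths can lie well inside the transition.

We turn to the shape of the window. An indicator weight on a cube leads to a multiple of the variogram $\sum|x_j|$. After a linear change of variables, the first case with one more direction is

$$g(x)=\sum_{j=1}^k|x_j|+a|(x,\theta)|,\qquad|\theta|=1,\quad a>0.\tag{28}$$

Although (28) has no quadratic term, a parabola emerges when all the $\theta_j$ are small. The mechanism is a random version of the central limit theorem for infimal convolutions [1]. By symmetry, and because coordinates with $\theta_j=0$ contribute a factor one, we may assume $\theta_1\ge\dots\ge\theta_k>0$. All limits below are taken as $\theta_1\to0$.

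Let $R_1,\dots,R_k$ be independent copies of $R$, and put

$$G(s)=\sup\Big\{\exp\Big(-\sum_jR_j(x_j)\Big):(x,\theta)=s\Big\}.$$

Apply (8) to each coordinate in turn, and then (9) to the remaining process $Z_{a|t|}$. This expresses $\Psi_g(TS)$ as the integral in (10), with

$$\Xi(x)=\exp\Big\{-\sum_jR_j(x_j)+Z_{a|t|}((x,\theta))\Big\}.$$

Projection on $\pm\mathbf e$ gives $R(t)\ge2^{1/2}B(t)+|t|$. Hence $E\sup_{[i,i+1]}e^{-R}\le E\sup_{[i,i+1]}e^{-R/2}\le Ce^{-|i|/4}$, and (10) applies. Therefore

$$H(g)=E\,\Psi_a(G).\tag{29}$$

Since $S$ can be any parallelepiped, we also have $H(g\circ A)=|\det A|\,H(g)$ for invertible linear $A$.

Let $\phi(\beta)=\sup_t\{\beta t-R(t)\}$ for $|\beta|<1$. For $\beta>0$ and $t>0$, the event $\phi(\beta)\le\beta t$ says that $R(s)\ge\beta(s-t)$ for all $s\ge t$. Given $R(t)=\rho$, its probability is $(1-e^{-(1-\beta)\rho})/(1-e^{-\rho})$, by the description of $R$ as a conditioned process. Thus

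$$P[\phi(\beta)>\beta t]=E\,\frac{e^{\beta R(t)}-1}{e^{R(t)}-1}.\tag{30}$$

The Green function of $2^{1/2}\mathbf B(t)+t\mathbf e$ is $(4\pi|y|)^{-1}e^{((y,\mathbf e)-|y|)/2}$. Integrating it over spheres shows that $R(t)$, $t\ge0$, has mean occupation density $1-e^{-\rho}$. Integration of (30) in $t$ then gives $E\phi(\beta)=\beta^2/(1-\beta)$.

For $0<\beta\le\frac12$ the ratio in (30) is at most $2\beta e^{-R(t)/2}$, so

$$P[\phi(\beta)>\beta t]\le2\beta e^{-t/4}.\tag{31}$$

Consequently $E\phi(\beta)^2=O(|\beta|^3)$ and $Ee^{\phi(\beta)}=1+O(\beta^2)$ as $\beta\to0$. Negative $\beta$ are covered by symmetry.

Let $\phi_j$ correspond to $R_j$, and put $L(\beta)=\sum_j\phi_j(\beta\theta_j)$. This convex function has mean $\beta^2+O(\theta_1)$ and variance $O(\theta_1)$. It therefore tends in probability to $\beta^2$, uniformly on bounded sets. Also $G(s)\le e^{L(\beta)-\beta s}$. Taking $\beta=s/2$, and then $\beta=\pm1$, we obtain

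$$\log G(s)\le-s^2/4+o_p(1),\qquad E\sup_{[i,i+1]}G\le Ce^{-|i|},\tag{32}$$

the first bound holding uniformly on bounded sets.

The reverse inequality requires meeting the constraint $(x,\theta)=s$ exactly. We reserve some coordinates for this purpose. Let $m$ be the least integer with $m\ge1/\theta_1$ and $m\theta_{m+1}\ge1$. Then

$$\sum_{j\le m}\theta_j^2\le\lceil1/\theta_1\rceil\theta_1^2+\sum_{i\ge1/\theta_1}i^{-2}\to0.$$

Such an $m$ exists when $\theta_1$ is small, since otherwise the same bound would apply to $\sum_j\theta_j^2=1$. Put $\sigma=\theta_{m+1}$ and $q=\lceil\sigma^{-1/10}\rceil$, so that $\sigma\to0$ and $m\ge1/\sigma$. The function $\tilde L(\beta)=\sum_{j>m}\phi_j(\beta\theta_j)$ still tends to $\beta^2$.

Fix $A>0$. If $x_j$ attains the supremum defining $\phi_j(\beta\theta_j)$ for some $|\beta|\le A$, then $A\theta_j|x_j|\le\max_\pm\phi_j(\pm2A\theta_j)$. By (31), the probability that some such $x_j$ with $j>m$ has $\theta_j|x_j|>q\sigma/2$ is at most

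$$C\sum_{j>m}\theta_je^{-q\sigma/(16\theta_j)}\le C\sup_{0<y\le\sigma}y^{-1}\exp(-y^{-1/10}/16)\to0.$$

With probability tending to one, every $s\in[-A,A]$ is a subgradient of $\tilde L$ at some $\beta\in[-A,A]$. The subdifferential there is the sum of the intervals $\theta_j[x_j^-,x_j^+]$, whose endpoints come from maximizers. Changing from $x_j^-$ to $x_j^+$ one index at a time, we find maximizers $x_j$ with

$$\Big|s-\sum_{j>m}\theta_jx_j\Big|\le q\sigma.$$

For these, uniformly in $|s|\le A$,

$$-\sum_{j>m}R_j(x_j)=\tilde L(\beta)-\beta\sum_{j>m}\theta_jx_j\ge-s^2/4-o_p(1).\tag{33}$$

To remove the residual, put $\eta=\sigma^{1/5}$. For any interval $I$ of length at most $\eta^2$ in $[0,1]$ or $[-1,0]$,

$$P[\sup_IR\le3\eta]\ge\kappa\eta^3.\tag{34}$$

Indeed, at the endpoint nearest zero the three-dimensional motion lies within $\eta$ of the origin with probability at least $\kappa\eta^3$. With probability bounded below, it then moves by at most $2\eta$ over $I$.

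Split the indices $1,\dots,m$ into $q$ groups, each of size at least $\kappa\sigma^{-9/10}$. Split $[-\sigma,0]$ and $[0,\sigma]$ into $O(\eta^{-2})$ intervals of length at most $\sigma\eta^2$. Since $\theta_j\ge\sigma$ for $j\le m$, (34) applies to each interval divided by $\theta_j$. For a given group and interval, the probability that no index in the group satisfies the event in (34) is at most $\exp(-\kappa\sigma^{-3/10})$.

Thus, with probability tending to one, for every $|y|\le\sigma$ each group contains an index $j$ with $R_j(y/\theta_j)\le3\eta$. Divide the residual into $q$ equal parts, assign one part to such an index in each group, and set the other reserved coordinates to zero. The total cost is at most $3q\eta\to0$.

Together with (32), (33) and $G\le1$, this proves that $E\Delta\to0$, where

$$\Delta=\sum_i\sup_{s\in[i,i+1]}|G(s)-e^{-s^2/4}|.$$

The variable $\Delta$ does not involve $a$. By subadditivity and translation invariance,

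$$|\Psi_a(G)-\Psi_a(e^{-s^2/4})|\le\Delta\,\Psi_a([0,1])\le e^{1/4}\Delta\,\Psi_a(e^{-s^2/4}).$$

Formulas (29) and (11) now give the last theorem.

**THEOREM 3.** *For the variogram* (28),

$$H(g)\big/\Lambda\big((4a^2)^{1/3}\big)\to1\quad\text{as }\max_j|\theta_j|\to0,\tag{35}$$

*uniformly in $a>0$ and in the dimension, which necessarily tends to infinity.*

**COROLLARY 2.** *Let $w$ be the indicator of a simplex of unit volume in $R^k$. The covariance of the field $U$ in* (22) *is $1-g(x)+o(|x|)$ with $g$ homogeneous of degree one, and*

$$H(g)\sim2^{1/2}(e/2)^k\qquad(k\to\infty).\tag{36}$$

To see this, let $\xi_0,\dots,\xi_k$ be the increments of the barycentric coordinates under translation by $x$. Their sum is zero, and $r(x)=(1-\frac12\sum|\xi_j|)^k$ for small $x$. The map $x\mapsto\frac k2(\xi_1,\dots,\xi_k)$ has determinant of absolute value $(k/2)^k/k!$. It brings $g$ to the form (28) with $a=k^{1/2}$ and $\theta_j=k^{-1/2}$. By (35) and (12),

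$$H(g)\sim(4\pi k)^{1/2}(k/2)^k/k!,$$

and Stirling's formula gives (36).

For a cube of unit volume the corresponding constant is one in every dimension. Theorem 3 is only asymptotic, and it leaves open the exact constant for a simplex of fixed dimension $k\ge2$.
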